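# Ideal Block Adaptation under the $\mathbb L^p$ Risk without Unconditional Bases: Oracle Inequalities and Maxisets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Gaussian model with known noise level, we prove an $\mathbb L^p$ oracle inequality, $1<p<\infty$, for an arbitrary countable family of finite-dimensional models. We apply it to uniformly bounded orthonormal systems cut into $B$ blocks of length $L$. For $2<p<4$ and $L\ge(\ln B)^\gamma$ with $\gamma>2/(4-p)$, the best union of blocks can be matched up to a constant. For the cosine basis with consecutive blocks and $2<p<4$, the price of adaptation has exact order $1+L^{-1/p}\sqrt{\ln B}$. We determine the corresponding maxisets for rates without logarithmic factor. The range of $p$ is sharp. At $p=4$ a logarithmic factor suffices for all bounded systems and is needed for some. For $p>4$, the price for the cosine basis with blocks of polylogarithmic length is at least a power of $B$. We also show that every bounded class with uniform entropy $O(\epsilon^{-1/s})$ can be estimated in $\mathbb L^p$ at the rate $n^{-s/(2s+1)}$ for $1<p<2+1/s$. The procedures are not claimed to be computationally efficient.

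**Key Words:** Maxiset, oracle inequality, block thresholding, model selection, $\mathbb L^p$ risk, trigonometric system.

**AMS subject classification:** Primary: 62G05; Secondary: 62C20, 41A46.

## 1 Motivation

Suppose that we observe
$$dY_t=f(t)\,dt+n^{-1/2}dW_t,\qquad t\in[0,1],\tag{1.1}$$
and expand the data in an orthonormal basis. Under the $\mathbb L^2$ risk, thresholding matches the best subset of coefficients up to a logarithmic factor (Donoho and Johnstone (1994)). With blocks of logarithmic length, the best union of blocks is matched without this factor (Hall et al. (1999), Cai (1999)). Model selection extends these facts to arbitrary families of subspaces (Birgé and Massart (2001)), and its maxisets are approximation spaces (Autin et al. (2010)). The nature of the basis plays no role in the oracle inequalities.

Under the $\mathbb L^p$ risk it does. Chesneau (2006) obtains maxiset inclusions and minimax rates without logarithm by thresholding wavelet blocks of length $(\ln n)^{p/2}$. As in Kerkyacharian and Picard (2000), the proofs rest on the unconditionality of the basis and on Temlyakov's property. The trigonometric system has neither, and keeping its largest coefficients can lose a polynomial factor even without noise (Temlyakov (1998)).

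The general selection methods that we know do not close this gap. Lacour et al. (2025) treat weighted $\ell_p$ losses on the coefficients. Goldenshluger (2009) aggregates arbitrary functions in $\mathbb L^p$, but for $p>2$ his remainder contains a ratio of norms, which he shows to be unavoidable in general. Baraud (2021) treats $\mathbb L^p$ losses for densities under assumptions on the model.

We therefore ask which part of the $\mathbb L^p$ theory belongs to wavelets, and which part survives without their geometry.

Firstly, we prove an $\mathbb L^p$ oracle inequality with no geometrical assumption (Theorem 3.1). A model is selected separately for each spatial size $2^{-j}$, and the selected functions are then glued together.

Secondly, we deduce that ideal block adaptation without logarithm holds in every bounded orthonormal system when $2<p<4$, with blocks of a suitable polylogarithmic length. This statement fails for $p\ge4$ (Theorems 3.2 and 3.3). In the cosine basis with $2<p<4$, Chesneau's exponent $p/2$ is exactly critical, although his rule itself loses a polynomial factor there. The maxiset of our procedure is identified exactly (Theorem 3.4).

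Thirdly, we show that a regular zone, in which the $\mathbb L^p$ rate is $n^{-s/(2s+1)}$, exists for every class approximable at the rate $m^{-s}$ in some $\mathbb L^q$ with $q>2$. We find its boundary in the worst case over families of models (Theorem 4.1 and Proposition 4.1).

Several tools are borrowed. Selection through linear functionals goes back to Yatracos (1985), Devroye and Lugosi (2001) and Goldenshluger (2009). The gluing step is modelled on real interpolation (Bennett and Sharpley (1988)) and on the truncated chaining of Ossiander (1987). Choosing the simplest function compatible with the data is an idea of Nemirovski (1985). We also use Maurey's empirical method (Pisier (1981)) and the median device of Nemirovski and Yudin (1983). The lower bounds use the second moment method (Ingster and Suslina (2003), Cai and Low (2004)).

Section 2 presents the model and the procedures. Section 3 gives the oracle inequalities and the maxisets. Minimax results are in Section 4, two applications in Section 5, and the proofs in Section 6.

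## 2 Methodology

Let $(X,\mu)$ be a probability space with $\mathbb L^2=\mathbb L^2(\mu)$ separable. For an unknown $f\in\mathbb L^2$ we observe
$$Y(\varphi)=\langle f,\varphi\rangle+n^{-1/2}\xi(\varphi),\qquad\varphi\in\mathbb L^2,\tag{2.1}$$
where $\xi$ is a centered linear Gaussian process with $\operatorname{Var}\xi(\varphi)\le\|\varphi\|_2^2$. We speak of *white noise* when equality holds, as in (1.1). We write $d_p(f,V)=\inf_{g\in V}\|f-g\|_p$. The letters $C,c$ denote positive constants which may change from line to line.

### 2.1 Spatial norms and bounded systems

For $j\ge0$ set
$$\mathcal K_j=\{\varphi:\ \|\varphi\|_1\le1,\ \|\varphi\|_\infty\le2^j\},\qquad \|h\|_{(j)}=\max_{\varphi\in\mathcal K_j}\langle h,\varphi\rangle .$$
When $\mu$ has no atoms, $\|h\|_{(j)}$ is the largest mean of $|h|$ over a set of measure $2^{-j}$. These norms increase with $j$, and $\|\varphi\|_2\le2^{j/2}$ on $\mathcal K_j$.

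**Lemma 2.1.** *For $h\in\mathbb L^2$, $1\le q\le\infty$ and $1<p<\infty$:*

*(a) $\|h\|_{(j)}\le2^{j/q}\|h\|_q$;*

*(b) $\mu(|h|>\|h\|_{(j)})\le2^{-j}$;*

*(c) $\sum_{j\ge0}2^{-j}\|h\|_{(j)}^p\le C_p\|h\|_p^p$.*

Now let $B\ge2$, $L\ge1$ and $N=BL$. Let $e_0,\dots,e_{N-1}$ be orthonormal, with $\|e_l\|_\infty\le K$. The blocks are $I_b=\{bL,\dots,(b+1)L-1\}$ for $0\le b<B$. For a set $A$ of block indices, $V_A$ is the span of the $e_l$ with $l\in\bigcup_{b\in A}I_b$. We denote by $\Pi_b$ the orthogonal projection onto $V_{\{b\}}$, and put
$$Uh=\Big(\sum_b|\Pi_bh|^2\Big)^{1/2}.$$

We distinguish two settings, each with two parameters $H$ and $w$.

- **Setting (G).** The bounded system is arbitrary. Here $H=L^{1/2}$ and $w=\ln(eL)$.
- **Setting (C).** The system is the cosine basis of $[0,1]$, that is, $e_0=1$ and $e_l(x)=\sqrt2\cos(\pi lx)$. Here $H=L^{1/p}$ and $w=1$.

**Lemma 2.2.** *Let $2\le p<\infty$. There is $C_0=C_0(p,K)\ge1$ such that $\|Uh\|_\infty\le C_0H\|h\|_p$ in both settings. In setting (C), we also have $\|Uh\|_p\le C_0\|h\|_p$.*

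### 2.2 Procedures and maxisets

A *weighted family* is a countable family $(S_\lambda)_{\lambda\in\Lambda}$ of finite-dimensional subspaces of $\mathbb L^2$, with weights satisfying
$$D_\lambda\ge\max(1,\dim S_\lambda),\qquad\sum_{\lambda\in\Lambda}e^{-D_\lambda}\le1.$$
We add an index $0$ with $S_0=\{0\}$ and $D_0=0$, and write $\Lambda_0=\Lambda\cup\{0\}$.

For $\lambda,\lambda'\in\Lambda_0$, fix a set $\Phi_j(\lambda,\lambda')=\Phi_j(\lambda',\lambda)\subset\mathcal K_j$ with at most $5^{D_\lambda+D_{\lambda'}}$ elements such that
$$\|h\|_{(j)}\le2\max_{\varphi\in\Phi_j(\lambda,\lambda')}|\langle h,\varphi\rangle|,\qquad h\in S_\lambda+S_{\lambda'}.\tag{2.2}$$
It suffices to take one norming functional for each point of a minimal $1/2$-net of the unit sphere of this space. If the space is $\{0\}$, we take $\Phi_j=\{0\}$.

**Definition 2.1 (Layered procedure).** Let $\kappa\ge3$. Put $\mathrm{pen}_j(0)=0$ and $\mathrm{pen}_j(\lambda)=\kappa\sqrt{2^j(D_\lambda+j)/n}$ for $\lambda\in\Lambda$. A *candidate* is a pair $(\lambda,g)$ with $\lambda\in\Lambda_0$ and $g$ in a fixed countable dense subset of $S_\lambda$. Enumerate the candidates, starting with $(0,0)$, and set
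$$\mathrm{crit}_j(\lambda,g)=\mathrm{pen}_j(\lambda)+\sup_{\lambda'\in\Lambda_0}\ \max_{\varphi\in\Phi_j(\lambda,\lambda')}\big(|Y(\varphi)-\langle g,\varphi\rangle|-\mathrm{pen}_j(\lambda')\big)_+ .$$
Let $\hat f_j$ be the function of the first candidate whose criterion is at most twice the infimum. With $\delta_j=\hat f_j-\hat f_{j+1}$, define
$$F(Y)(x)=\sum_{j\ge0}\delta_j(x)\,\mathbf 1_{\{|\delta_j(x)|\le\|\delta_j\|_{(j)}\}}.\tag{2.3}$$

The sum is almost surely finite. The thresholding in (2.3) acts in space, and it removes the *large* values.

For bounded systems we use a particular family. For $z\in\mathbb Z^N$, let $a(z)$ be the number of blocks on which $z$ is not identically zero, and let $k(z)=\sum_l|z_l|$. Put $\operatorname{len}(0)=1$ and, for $z\ne0$,
$$\operatorname{len}(z)=1+a(z)\ln(eB)+k(z)\Big(3+\ln\Big(1+\frac{a(z)L}{k(z)}\Big)\Big).\tag{2.4}$$
At most $B^a2^k\binom{aL+k-1}{k}\le B^a(2e)^k(1+aL/k)^k$ vectors have given values $a,k\ge1$. Hence $\sum_ze^{-\operatorname{len}(z)}\le1$.

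The *median family* has one model for each odd $t$ and each $z^1,\dots,z^t\in\mathbb Z^N$. This model is spanned by the pointwise median of the $t$ functions $\sum_lz^i_le_l$, and its weight is $t+\sum_i\operatorname{len}(z^i)$. This is a weighted family.

For $u>0$ define
$$Q_u(f)=\min_{A\ne\emptyset}\Big\{d_p(f,V_A)+\sqrt{|A|u/n}\Big\}.$$
We call $Q_L(f)$ the *ideal block risk*. Its second term is the order of the $\mathbb L^p$ norm of white noise projected onto $V_A$.

**Definition 2.2 (Block procedures).** Let $2<p\le4$ and
$$v=L+H^{p-2}\,w\,\ln(eB),\qquad\tau=(2K+4C_0)\sqrt{v/n}.$$
With $Y_b=\sum_{l\in I_b}Y(e_l)e_l$, let
$$\mathcal G=\{g\in\mathbb L^p:\ \|Y_b-\Pi_bg\|_p<\tau\ \text{ for all }b\}.$$
Choose $\tilde g\in\mathcal G$ with $Q_v(\tilde g)\le2\inf_{\mathcal G}Q_v$.

1. The **corrected block procedure** is $\hat f=\tilde g+F(Y-\langle\tilde g,\cdot\rangle)$, where $F$ uses the median family and $\kappa=3$.
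2. The **sparse block procedure** is a function $\tilde f\in V_{\hat A}$, with $\hat A\neq\emptyset$, such that $\|\hat f-\tilde f\|_p+\sqrt{|\hat A|L/n}\le2Q_L(\hat f)$.

The set $\mathcal G$ is open and nonempty, and $Q_u$ is continuous and positive. These choices can therefore be made measurably in countable dense sets.

**Definition 2.3 (Maxisets).** For a sequence of estimators $\hat f=(\hat f_n)_{n\ge n_0}$ and a rate $u_n$,
$$\mathcal M(\hat f,p,u_n)=\Big\{f\in\mathbb L^p:\ \sup_{n\ge n_0}u_n^{-1}\,\mathbb E_f\|\hat f_n-f\|_p^p<\infty\Big\}.$$

## 3 Oracle inequalities and maxiset results

### 3.1 Arbitrary families of models

Given a weighted family, set
$$\rho_j(f)=\min\Big\{\|f\|_{(j)},\ \inf_{\lambda\in\Lambda,\ g\in S_\lambda}\Big(\|f-g\|_{(j)}+\sqrt{2^j(D_\lambda+j)/n}\Big)\Big\},$$
$$\mathcal R_p(f)=\Big(\sum_{j\ge0}2^{-j}\rho_j(f)^p\Big)^{1/p}.$$

**Theorem 3.1.** *Let $1<p\le\kappa^2$. For every weighted family and every $f\in\mathbb L^2$,*
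$$\mathbb E_f\|F(Y)-f\|_p^p\le C\big(\mathcal R_p(f)^p+n^{-p/2}\big),$$
*where $C$ depends only on $p$ and $\kappa$.*

One estimator serves all these values of $p$. For $p<2$, Lemma 2.1(c) gives the familiar form
$$\mathcal R_p(f)\le C\inf_{\lambda\in\Lambda}\{d_p(f,S_\lambda)+\sqrt{D_\lambda/n}\}.$$
For $p>2$ no risk bound of that form holds in general, as a model spanned by a narrow spike shows. Theorem 3.1 replaces it by allowing a different model for each $j$.

### 3.2 Bounded orthonormal systems

**Theorem 3.2.** *Let $2<p<4$. For every $f\in\mathbb L^p$, the corrected block procedure satisfies*
$$\big(\mathbb E_f\|\hat f-f\|_p^p\big)^{1/p}\le C\min_{A\neq\emptyset}\Big\{d_p(f,V_A)+\sqrt{|A|v/n}\Big\},$$
*where $C$ depends only on $p$ and $K$, and*
$$v=\begin{cases}L+L^{p/2-1}\ln(eL)\ln(eB)&\text{in setting (G)},\\ L+L^{1-2/p}\ln(eB)&\text{in setting (C)}.\end{cases}$$
*For $p=4$, the inequality holds in setting (G) with $C$ replaced by $C(\ln(eN))^{5/4}$.*

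With $L=1$, the Donoho–Johnstone factor $\sqrt{\ln N}$ thus extends, up to a constant, to $\mathbb L^p$ for $2<p<4$ in every bounded orthonormal system.

Under white noise, define the *price of adaptation*
$$\mathcal P_p=\inf_{\check f}\ \sup_{f\in\mathbb L^p}\frac{(\mathbb E_f\|\check f-f\|_p^p)^{1/p}}{Q_L(f)},$$
where the infimum runs over all estimators.

**Theorem 3.3.** *Let $2<p<\infty$. There is $c=c(p)>0$ such that:*

*(i) in setting (C), $\mathcal P_p\ge c\,(1+L^{-1/p}\sqrt{\ln B})$;*

*(ii) in setting (C), $\mathcal P_p\ge c\,B^{1/4-1/p}L^{-1/p}$;*

*(iii) whenever $L\ge2\ln B$, there is a system with $K=3$ for which $\mathcal P_p\ge c\,(L^{p/2-2}\ln B)^{1/p}$.*

Since $Q_v\le\sqrt{v/L}\,Q_L$, the two theorems give the following picture.

**Corollary 3.1.**

1. *For $2<p<4$, in setting (C), $\mathcal P_p\asymp1+L^{-1/p}\sqrt{\ln B}$. The price stays bounded if and only if $L/(\ln B)^{p/2}$ stays bounded away from zero.*
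2. *For $2<p<4$ and $L=\lceil(\ln B)^\gamma\rceil$, the worst price over systems with $K=3$ stays bounded as $B\to\infty$ if $\gamma>2/(4-p)$. It tends to infinity if $\gamma<2/(4-p)$.*
3. *For $p=4$ and every $L$, this worst price lies between $c(\ln B)^{1/4}$ and $C(\ln(eN))^{9/4}$.*
4. *For $p>4$ and $L=B^{o(1)}$, in setting (C), $\mathcal P_p\ge B^{1/4-1/p-o(1)}$.*

The lower bounds in items 2 and 3 use (iii) when $L\ge2\ln B$, and (i) otherwise.

**Remark 3.1.** Ordinary block thresholding does not satisfy Theorem 3.2. In setting (C) with $L\ge(\ln B)^{p/2}$, consider the rule which keeps a block when the normalized $\ell_p$ norm of its coefficients exceeds a large constant times $n^{-1/2}$. At $f=n^{-1/2}\sum_{l<N}e_l$, Gaussian concentration shows that it returns $0$ with probability at least $1/2$. Since $\|f\|_p\ge cN^{1-1/p}n^{-1/2}$ and $Q_L(f)\le\sqrt{N/n}$, it loses a factor $cN^{1/2-1/p}$.

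### 3.3 Maxisets associated to the block procedures

Let $(e_l)_{l\ge0}$ be a uniformly bounded orthonormal system, and let $\gamma,\nu>0$. Let $L_n$ and $N_n$ be the smallest powers of two with $L_n\ge(\ln n)^\gamma$ and $N_n\ge n^\nu$. Take $n_0\ge3$ such that $B_n=N_n/L_n\ge2$ for $n\ge n_0$. Write $Q^{(n)}$ for the ideal block risk with these parameters.

**Definition 3.1 (Block approximation spaces).** For $0<\alpha<1$,
$$\mathcal W_p^\alpha=\Big\{f\in\mathbb L^p:\ \sup_{n\ge n_0}n^{\alpha/2}Q^{(n)}(f)<\infty\Big\}.$$

**Theorem 3.4.** *Let $0<\alpha<1$.*

*(i) Let $2<p<4$. Assume $\gamma>2/(4-p)$ in setting (G), or $\gamma\ge p/2$ in setting (C). Then the sparse block procedure satisfies*
$$\mathcal M(\tilde f,p,n^{-\alpha p/2})=\mathcal W^\alpha_p.$$

*(ii) Let $4<p<\infty$, $\gamma>0$ and $\nu\ge2$. For the cosine basis under white noise, no sequence of estimators has a maxiset at the rate $n^{-\alpha p/2}$ which contains $\mathcal W_p^\alpha$.*

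## 4 Minimax results over approximation balls

We return to an arbitrary weighted family.

**Definition 4.1 (Approximation balls).** Let $s,R>0$ and $2<q\le\infty$. A function $f$ belongs to $\mathcal A^s_q(R)$ if $\|f\|_q\le R$ and, for every real $m\ge1$,
$$\inf\{d_q(f,S_\lambda):\ \lambda\in\Lambda_0,\ D_\lambda\le m\}\le Rm^{-s}.$$

Put
$$\alpha=\frac{2s}{2s+1},\qquad p^*=\frac{2s+1}{s+1/q},\qquad\beta=\frac{1/p-1/q}{1/2-1/q}.$$
Then $2<p^*<q$, and $\beta<\alpha$ exactly when $p>p^*$.

**Theorem 4.1.** *Let $1<p<q$, $p\le\kappa^2$ and $n\ge3$. The layered procedure, which does not depend on $s,q,R$ or $p$, satisfies*
$$\sup_{f\in\mathcal A_q^s(R)}\mathbb E_f\|F(Y)-f\|_p^p\le C\begin{cases}n^{-\alpha p/2}&\text{if }p<p^*,\\ n^{-\alpha p/2}\ln n&\text{if }p=p^*,\\ (\ln n/n)^{\beta p/2}&\text{if }p>p^*.\end{cases}$$
*The constant $C$ depends only on $s,q,R,p$ and $\kappa$.*

**Proposition 4.1.** *In the model (1.1), there is a weighted family with the following property. For all $s,q,R$, all $1<p<q$ and all large $n$, the minimax risk $\inf_{\check f}\sup_{\mathcal A_q^s(R)}\mathbb E_f\|\check f-f\|_p^p$ is at least*
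$$c\max\big\{n^{-\alpha p/2},\ (\ln n)^{-sp}\,n^{-\beta p/2}\big\}.$$

So neither the powers of $n$ nor the boundary $p^*$ can be improved in general. If $q$ is the Sobolev exponent of a Besov space $B^s_{\pi,r}$, that is $1/q=1/\pi-s$, then $p^*=\pi(2s+1)$. This is the elbow found with wavelets by Donoho et al. (1996). Here the same formula arises from approximation in $\mathbb L^q$ alone.

## 5 Applications

### 5.1 Regression on an arbitrary design

Let $Y_i=f(x_i)+z_i$ for $1\le i\le n$, with independent standard Gaussian errors and arbitrary points $x_i\in[0,1]^d$. This is (2.1), with $\mu$ the empirical measure and $Y(\varphi)=n^{-1}\sum_iY_i\varphi(x_i)$.

Let $S_k$ consist of the piecewise polynomials of degree at most $r$ on the dyadic cubes of side $2^{-k}$, with weight $\binom{r+d}{d}2^{kd}+k+1$. By Taylor's formula, a Hölder ball of order $\sigma\le r+1$ lies in some $\mathcal A_\infty^{\sigma/d}(R)$. For $1<p<2+d/\sigma$ and $p\le\kappa^2$, Theorem 4.1 gives
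$$\mathbb E_f\,\frac1n\sum_{i=1}^n|F(Y)(x_i)-f(x_i)|^p\le Cn^{-\sigma p/(2\sigma+d)},$$
uniformly over the ball and over all designs, without knowledge of $\sigma$.

No estimator achieves this for $p>2+d/\sigma$. Indeed, a design point at a fixed distance from all the others contributes at least $c/n$ to the minimax risk.

### 5.2 Classes described by their entropy

Let $\mathcal F$ be bounded in $\mathbb L^q$, $q>2$, with $\mathbb L^q$ metric entropy at most $C_1\epsilon^{-1/s}$ for $\epsilon\le1$. For each $k\ge0$, take as models the spans of the individual points of a minimal $2^{-ks}$-net, with weight $C_12^k+k+1$. Then $\mathcal F$ lies in some $\mathcal A_q^s(R)$. Thus the usual entropy rate $n^{-s/(2s+1)}$ holds in $\mathbb L^p$ for $1<p<p^*$, with no convexity or symmetry assumption. For $q=\infty$ this range is $p<2+1/s$.

For example, consider the compositions $g\circ u$, where $u:[0,1]^d\to[0,1]$ and $g$ lie in Hölder balls of orders $\sigma_1$ and $\sigma_2$. The entropy bounds of Kolmogorov and Tikhomirov (1959) give $q=\infty$ and
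$$\frac1s=\max\Big\{\frac1{\sigma_2},\ \frac d{\sigma_1\min(\sigma_2,1)}\Big\}.$$
The quadratic rate for such classes (see Baraud and Birgé (2014)) therefore persists for all $p<2+1/s$.

## 6 Appendix: proofs of Theorems and Propositions

**Preliminary remarks and Lemmas.** We denote by $h^*$ the decreasing rearrangement of $|h|$ on $(0,1)$. We use three classical results.

- *Gaussian concentration* (Cirelson et al. (1976)). If $Z$ is a standard Gaussian vector and $\phi$ is $\ell$-Lipschitz, then $\mathbb P(\phi(Z)\ge\mathbb E\phi(Z)+\ell x)\le e^{-x^2/2}$ for $x\geq 0$.
- *Nikolskii's inequality* (DeVore and Lorentz (1993)). A trigonometric polynomial $T$ of degree less than $m$ satisfies $\|T\|_\infty\le C_rm^{1/r}\|T\|_r$ for $1\le r<\infty$.
- *Rubio de Francia's inequality* (Rubio de Francia (1985); see Bourgain (1985) for the circle). If $h_b$ are the Fourier projections of a periodic function $h$ onto disjoint intervals of integers, then $\|(\sum_b|h_b|^2)^{1/2}\|_p\le C_p\|h\|_p$ for $2\le p<\infty$.

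**Proof of Lemma 2.1.** Part (a) is Hölder's inequality, since the norm dual to $\|\cdot\|_q$ is at most $2^{j/q}$ on $\mathcal K_j$.

For (b), suppose that $E=\{|h|>\|h\|_{(j)}\}$ has measure at least $2^{-j}$. Then $\varphi=\operatorname{sign}(h)\mathbf 1_E/\mu(E)$ lies in $\mathcal K_j$ and $\langle h,\varphi\rangle>\|h\|_{(j)}$, a contradiction.

For (c), put $a=h^*(2^{-j})$, with $h^*(1)=0$. Then
$$\|h\|_{(j)}\le a+2^j\int(|h|-a)_+\,d\mu=2^j\int_0^{2^{-j}}h^*.$$
The sum in (c) is therefore at most $2\int_0^1(u^{-1}\int_0^uh^*)^p\,du$, and Hardy's inequality concludes. $\square$

**Proof of Lemma 2.2.** In setting (G), the Cauchy–Schwarz and Bessel inequalities give $(Uh)^2\le K^2L\|h\|_2^2\le K^2L\|h\|_p^2$.

In setting (C), extend $h$ to an even function of period $2$, and let $h_b$ be its projection onto $\{e^{i\pi lx}:l\in I_b\}$. Then $\Pi_bh=2\operatorname{Re}h_b-\mathbf 1_{\{b=0\}}\int_0^1h$. So $Uh\le2T^{1/2}+\|h\|_1$, where $T=\sum_b|h_b|^2$. Rubio de Francia's inequality gives $\|T\|_{p/2}\le C\|h\|_p^2$. Since $T$ is a trigonometric polynomial of degree less than $L$, Nikolskii's inequality gives $\|T\|_\infty\le CL^{2/p}\|h\|_p^2$. $\square$

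**Lemma 6.1.** *Assume white noise. Let $h$ be a random function taking finitely many values, with $\|h\|_p\ge2\delta$. Suppose that $\mathbb E\,e^{n\langle h,h'\rangle}\le\chi$, where $h'$ is an independent copy of $h$. Then every estimator $\check f$ satisfies*
$$\mathbb P_0(\|\check f\|_p\ge\delta)+\mathbb E\,\mathbb P_h(\|\check f-h\|_p\ge\delta)\ge\frac1{4\chi}.$$

*Proof.* The likelihood ratio of the mixture with respect to $\mathbb P_0$ has second moment $\mathbb E\,e^{n\langle h,h'\rangle}$. In particular $\chi\ge1$. If the event $\{\|\check f\|_p\ge\delta\}$ has $\mathbb P_0$-probability below $1/(4\chi)$, then by the Cauchy–Schwarz inequality its mixture probability is below $1/2$. On its complement, $\|\check f-h\|_p\ge\delta$. $\square$

### Proof of Theorem 3.1

*The noise.* Define
$$Z_j=\sup_{\lambda,\lambda'\in\Lambda_0}\ \max_{\varphi\in\Phi_j(\lambda,\lambda')}\big(n^{-1/2}|\xi(\varphi)|-\mathrm{pen}_j(\lambda)-\mathrm{pen}_j(\lambda')\big)_+ .$$
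The pair $(0,0)$ contributes nothing. For the other pairs, the two penalties add up to at least $\kappa\sqrt{2^j(D_\lambda+D_{\lambda'}+j)/n}$. We have $\operatorname{Var}\xi(\varphi)\le2^j$ and $\kappa^2/2\ge1+\ln5$. A union bound therefore gives, for $x\ge0$,
$$\mathbb P\big(Z_j>x\sqrt{2^j/n}\big)\le2e^{-\kappa^2j/2-x^2/2}\sum_{(\lambda,\lambda')\ne(0,0)}e^{-D_\lambda-D_{\lambda'}}\le6e^{-\kappa^2j/2-x^2/2}.$$
Since $p\le\kappa^2$, the variable $Z=(\sum_j2^{-j}Z_j^p)^{1/p}$ satisfies
$$\mathbb EZ^p\le Cn^{-p/2}.\tag{6.1}$$
By the Borel–Cantelli lemma, almost surely all the $Z_j$ are finite and $Z_j=0$ for large $j$. We work on this event, which does not depend on $f$.

*One layer.* For every candidate,
$$\mathrm{crit}_j(\lambda,g)\le\|f-g\|_{(j)}+2\,\mathrm{pen}_j(\lambda)+Z_j.\tag{6.2}$$
For two candidates, (2.2) and the symmetry of $\Phi_j$ give
$$\|g-g'\|_{(j)}\le2\big(\mathrm{crit}_j(\lambda,g)+\mathrm{crit}_j(\lambda',g')\big).$$
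Hence $\|\hat f_j-g\|_{(j)}\le6\,\mathrm{crit}_j(\lambda,g)$. Using (6.2) and optimizing over the candidates, we get
$$\varepsilon_j:=\|\hat f_j-f\|_{(j)}\le12\kappa\rho_j(f)+6Z_j.\tag{6.3}$$

For large $j$, (6.2) also gives $\mathrm{crit}_j(0,0)\le2^{j/2}\|f\|_2$. Every other criterion is at least $\kappa\sqrt{2^j(1+j)/n}$. So $\hat f_j=0$ for large $j$, and $\hat f_j=\sum_{i\ge j}\delta_i$ for every $j$.

*Gluing the layers.* Fix $j$. By Lemma 2.1(b), outside a set of measure at most $3\cdot2^{-j}$ we have both $|\hat f_j-f|\le\varepsilon_j$ and $|\delta_i|\le\|\delta_i\|_{(i)}$ for all $i\ge j$. At such points the terms of (2.3) with $i\ge j$ add up to $\hat f_j$. Each term with $i<j$ is bounded everywhere by $\|\delta_i\|_{(i)}\le\varepsilon_i+\varepsilon_{i+1}$. Therefore
$$(F(Y)-f)^*(u)\le2\sum_{i\le j}\varepsilon_i\qquad\text{for }u\ge3\cdot2^{-j}.$$
We integrate in $u$ and apply Young's convolution inequality:
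$$\|F(Y)-f\|_p^p\le C\sum_j\Big(\sum_{i\le j}2^{-(j-i)/p}\,2^{-i/p}\varepsilon_i\Big)^p\le C\sum_j2^{-j}\varepsilon_j^p.$$
With (6.3), this yields
$$\|F(Y)-f\|_p\le C\big(\mathcal R_p(f)+Z\big).\tag{6.4}$$
The theorem follows from (6.1). $\square$

Inequality (6.4) holds almost surely for all $f\in\mathbb L^2$ at once. It may therefore be applied to a function which depends on the noise. We also note that $\rho_j(f+h)\le\rho_j(f)+\|h\|_{(j)}$, so Lemma 2.1(c) gives
$$\mathcal R_p(f+h)\le\mathcal R_p(f)+C\|h\|_p.\tag{6.5}$$

### Proof of Theorem 3.2

By homogeneity we take $n=1$. Here $\mathcal R_p$ refers to the median family. The next lemma takes the place of unconditionality and of Temlyakov's property.

**Lemma 6.2.** *Let $u\in\mathbb L^p$ satisfy $\|\Pi_bu\|_p\le2\tau$ for all $b$. If $2<p<4$, then $\mathcal R_p(u)\le CQ_v(u)$. If $p=4$, then $\mathcal R_4(u)\le C(\ln(eN))^{5/4}Q_v(u)$ in setting (G).*

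*Proof.* Write $u=P+h$, where $P=\sum_lc_le_l\in V_A$, $|A|=M$ and
$$T:=Q_v(u)=\|h\|_p+\sqrt{Mv}.$$
By (6.5) it suffices to bound $\mathcal R_p(P)$. The definition of $v$ gives
$$ML\le T^2,\qquad M\ln(eB)\le T^2H^{2-p}/w.\tag{6.6}$$

*The size of $P$.* For $b\in A$ we have $\Pi_bP=\Pi_bu-\Pi_bh$. Hence $\|P\|_2\le2\tau\sqrt M+\|h\|_2\le CT$, and
$$\sum_l|c_l|\le C\sqrt{ML}\,T\le CT^2.\tag{6.7}$$
Moreover $UP\le(\sum_{b\in A}|\Pi_bu|^2)^{1/2}+Uh$. We apply Lemma 2.2 to $h$ and to each $\Pi_bu$, and use the triangle inequality in $\mathbb L^{p/2}$. This gives
$$\|UP\|_\infty\le CHT,\qquad\text{and}\qquad\|UP\|_p\le CT\ \text{ in setting (C)}.\tag{6.8}$$

*The layers $2^j>(ML)^2$.* By (6.7), $\rho_j(P)\le\|P\|_\infty\le C\sqrt{ML}\,T$. These layers contribute at most $C(ML)^{p/2-2}T^p\le CT^p$ to $\mathcal R_p(P)^p$.

*The layers $2^j\le(ML)^2$: a random approximation.* Put
$$\omega=2^{j/2}\in[1,T^2],\qquad r_j=2^jH^{-p},\qquad\theta=\min(1,r_j^{-1/2}).$$
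Let $\iota_b$ be Bernoulli variables with mean $\theta$. Let $\zeta_l$ be the unbiased random rounding of $c_l/(\theta\omega)$ to a neighbouring integer, so that
$$\operatorname{Var}\zeta_l\le\mathbb E|\zeta_l|=\frac{|c_l|}{\theta\omega}.$$
All these variables are independent. Define $z_l=\iota_b\zeta_l$ for $l\in I_b$, and $\Gamma=\omega\sum_lz_le_l$. Then $\mathbb E\Gamma(x)=P(x)$ and
$$\operatorname{Var}\Gamma(x)\le(\theta^{-1}-1)\,UP(x)^2+\omega K^2\sum_l|c_l|.$$
The standard deviation $\sigma(x)$ of $\Gamma(x)$ thus satisfies
$$\sigma\le\mathbf 1_{\{r_j>1\}}\,r_j^{1/4}\,UP+C2^{j/4}T.\tag{6.9}$$

We also have $\mathbb Ea(z)\le\theta M$ and $\mathbb Ek(z)=\sum_l|c_l|/\omega$. Insert the inequality $\ln(1+y)\le\ln\omega+y/\omega$ in (2.4), and use (6.6), (6.7) and $T^2/\omega\ge1$. We obtain
$$\mathbb E\operatorname{len}(z)\le\theta M\ln(eB)+C(j+1)T^2/\omega.\tag{6.10}$$

*Taking a median.* Let $t$ be odd, and let $\bar\Gamma$ be the pointwise median of $t$ independent copies of $\Gamma$. If $|\bar\Gamma(x)-P(x)|>y\sigma(x)$, then at least $(t+1)/2$ of the copies deviate by as much. By Chebyshev's inequality this has probability at most $2^ty^{-t-1}$. Integrating over $y\ge2$ gives
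$$\mathbb E|\bar\Gamma(x)-P(x)|^t\le2^t(1+t/2)\,\sigma(x)^t\le(3\sigma(x))^t.$$
By Lemma 2.1(a), $\mathbb E\|\bar\Gamma-P\|_{(j)}\le3\cdot2^{j/t}\|\sigma\|_t$.

The function $\bar\Gamma$ belongs to a model of the median family, whose weight has expectation $t(1+\mathbb E\operatorname{len}(z))$. Taking expectations in the definition of $\rho_j$, we get
$$\rho_j(P)\le3\cdot2^{j/t}\|\sigma\|_t+2^{j/2}\big(t(1+\mathbb E\operatorname{len}(z))+j\big)^{1/2}.$$
By (6.6), $2^j\theta M\ln(eB)\le\min(r_j,r_j^{1/2})H^2T^2/w$. Together with (6.9) and (6.10), this gives
$$\begin{aligned}\rho_j(P)\le C\Big[&\mathbf 1_{\{r_j>1\}}\,r_j^{1/4}\,2^{j/t}\|UP\|_t+\sqrt{t/w}\,\min(r_j^{1/2},r_j^{1/4})\,HT\\&+\big(2^{j/t}+\sqrt{t(j+1)}\big)2^{j/4}T\Big],\end{aligned}\tag{6.11}$$
with $C$ independent of $t$ and $j$. We shall use the identity $2^{-j/p}H=r_j^{-1/p}$.

*Summation in setting (G).* Take $t=2j+1$. Then $2^{j/t}\le\sqrt2$ and $\|UP\|_t\le CHT$. Since $j\ln2=\ln r_j+(p/2)\ln L$, we have $t/w\le C(1+\ln_+r_j)$. So (6.11) gives
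$$\frac{2^{-j/p}\rho_j(P)}T\le C\Big[(1+\ln_+r_j)^{1/2}\min\big(r_j^{1/2-1/p},r_j^{1/4-1/p}\big)+(j+1)2^{j(1/4-1/p)}\Big].$$
The sequence $(r_j)$ is geometric with ratio $2$. For $2<p<4$, the $\ell_p$ norm of the right-hand side is therefore bounded by a constant. For $p=4$, each term is at most $C(j+1)$, and only the indices $j\le2\log_2N$ occur. The $\ell_4$ norm is then at most $C(\ln(eN))^{5/4}$.

*Summation in setting (C).* Fix an odd $t$ such that $\epsilon=1/p-1/4-1/t>0$. Then $t>p$. Interpolation in (6.8) gives $\|UP\|_t\le CH^{1-p/t}T$, that is, $2^{j/t}\|UP\|_t\le Cr_j^{1/t}HT$. So (6.11) gives
$$\frac{2^{-j/p}\rho_j(P)}T\le C\Big[\min\big(r_j^{1/2-1/p},r_j^{-\epsilon}\big)+(j+1)2^{-j\epsilon}\Big].$$
The $\ell_p$ norm of the right-hand side is again bounded by a constant. $\square$

We now prove the theorem. Let $\xi_b=\sum_{l\in I_b}\xi(e_l)e_l$. Each $\xi_b(x)$ is Gaussian with variance at most $K^2L$. Hence
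$$\mathbb E\|\xi_b\|_p\le2K\sqrt L,\qquad(\mathbb E\|\xi_b\|_p^8)^{1/8}\le C\sqrt L.$$
For $g\in V_{\{b\}}$, Lemma 2.2 gives
$$\|g\|_p^p\le\|g\|_\infty^{p-2}\|g\|_2^2\le(C_0H\|g\|_p)^{p-2}\|g\|_2^2.$$
Thus $\|g\|_p\le C_0H^{p/2-1}\|g\|_2$. Gaussian concentration with $x=4\sqrt{\ln(eB)}$ now yields $\mathbb P(\|\xi_b\|_p\ge\tau)\le B^{-8}$.

Put $\eta=\sum_b\xi_b\mathbf 1_{\{\|\xi_b\|_p\ge\tau\}}$. By the Minkowski and Cauchy–Schwarz inequalities,
$$(\mathbb E\|\eta\|_p^4)^{1/4}\le B\cdot C\sqrt L\cdot B^{-1}=C\sqrt L.\tag{6.12}$$

The function $f+\eta$ always belongs to $\mathcal G$. So $u=f+\eta-\tilde g$ satisfies the hypothesis of Lemma 6.2. Since $Q_v$ is even and subadditive,
$$Q_v(u)\le3Q_v(f+\eta)\le3Q_v(f)+3\|\eta\|_p.$$
Apply (6.4) to $f-\tilde g=u-\eta$, and then use (6.5) and Lemma 6.2. For $p<4$ we obtain
$$\|\hat f-f\|_p\le C\big(\mathcal R_p(u)+\|\eta\|_p+Z\big)\le C\big(Q_v(f)+\|\eta\|_p+Z\big).$$
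Since $Q_v(f)\ge\sqrt L\ge1$, the result follows from (6.1) and (6.12). For $p=4$, the same argument carries the extra factor of Lemma 6.2. $\square$

### Proof of Theorem 3.3

Take $n=1$, and note that $Q_L(0)=\sqrt L$.

*Proof of (i).* On $V_{\{0\}}$ we have $Q_L=\sqrt L$, and the minimax quadratic risk is $L$. Hence $\mathcal P_p\ge1$.

Next let $h=\sqrt{\ln B/L}\,\sum_{l\in I_b}e_l$, with $b$ uniform. Then $\mathbb Ee^{\langle h,h'\rangle}\le2$ and $Q_L(h)=\sqrt L$. Since $h(0)\ge\sqrt{L\ln B}$, Lemma 2.2 gives $\|h\|_p\ge cL^{1/2-1/p}\sqrt{\ln B}$. Lemma 6.1 concludes.

*Proof of (ii).* Let $M=\lfloor\sqrt B\rfloor$. Split the first $M^2$ blocks into $M$ groups of $M$ blocks. Form a set $A$ by choosing one block uniformly in each group, independently, and put
$$h=L^{-1/2}\sum_{b\in A}\sum_{l\in I_b}e_l.\tag{6.13}$$
Then $Q_L(h)\le\sqrt{ML}$ and
$$\mathbb Ee^{\langle h,h'\rangle}=\Big(1+\frac{e-1}M\Big)^M\le e^{e-1}.$$
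The polynomial $h$ has degree less than $M^2L$, and $h(0)\ge M\sqrt L$. Nikolskii's inequality gives $\|h\|_p\ge cM^{1-2/p}L^{1/2-1/p}$. By Lemma 6.1, $\mathcal P_p\ge cM^{1/2-2/p}L^{-1/p}$.

*Proof of (iii).* Let $u=L^{-2}\ln B\le1/(2L)$ and $E=[0,u]$. Let $w_1,\dots,w_L$ be Rademacher functions rescaled to $(u,1]$, multiplied by $(1-u)^{-1/2}$, and extended by zero on $E$. Put $W=\sum_kw_k$. Choose $a\in[0,1]$ with $(1-a)^2=1-uL$, and set
$$\psi_k=\mathbf 1_E+w_k-aW/L.$$
Then $\|\psi_k\|_\infty\le3$ and
$$\langle\psi_k,\psi_{k'}\rangle=\mathbf 1_{\{k=k'\}}+u-(2a-a^2)/L=\mathbf 1_{\{k=k'\}}.$$

On $[0,1]^2$, let block $b$ consist of the functions $\psi_k(x)R_b(y)$, $1\le k\le L$, where the $R_b$ are distinct Rademacher functions. Take $h=L\mathbf 1_E(x)R_b(y)$, with $b$ uniform. Its possible values are orthogonal, with squared norm $\ln B$, so $\mathbb Ee^{\langle h,h'\rangle}\le2$.

Since $\sum_k\psi_k=L\mathbf 1_E+(1-a)W$, Khintchine's inequality gives $Q_L(h)\le\|W\|_p+\sqrt L\le C\sqrt L$. Finally, $\|h\|_p=L^{1-2/p}(\ln B)^{1/p}$. Lemma 6.1 concludes. $\square$

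### Proof of Theorem 3.4

*Proof of (i).* The assumption on $\gamma$ gives $v\le CL_n$. By Definition 2.2,
$$\|\tilde f_n-f\|_p+\sqrt{|\hat A|L_n/n}\le3\|\hat f_n-f\|_p+2Q^{(n)}(f).$$
By Theorem 3.2, the $\mathbb L^p(\mathbb P_f)$ norm of the left-hand side is at most $C_1Q^{(n)}(f)$, with $C_1$ independent of $n$. Thus $\mathcal W_p^\alpha$ is contained in the maxiset.

For the converse we use a recursion on the sample size, in the spirit of Autin et al. (2010). Suppose that $\mathbb E_f\|\tilde f_n-f\|_p\le Rn^{-\alpha/2}$ for all $n\ge n_0$. Since $\alpha<1$, we can fix an integer $d\ge2$ with
$$C_1(2d)^{\alpha/2}\sqrt{2/d}\le1/2.$$
For large $n'$ put $n=\lfloor n'/d\rfloor$. Then $dn\le n'\le2dn$ and $L_{n'}\le2L_n$. Every block used at $n$ lies in a block used at $n'$. Hence
$$Q^{(n')}(f)\le\mathbb E_f\Big(\|\tilde f_n-f\|_p+\sqrt{2|\hat A|L_n/(dn)}\Big)\le Rn^{-\alpha/2}+C_1\sqrt{2/d}\;Q^{(n)}(f).$$
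The sequence $U_n=n^{\alpha/2}Q^{(n)}(f)$ thus satisfies $U_{n'}\le(2d)^{\alpha/2}R+U_n/2$. By induction it is bounded, so $f\in\mathcal W_p^\alpha$.

*Proof of (ii).* Define $s$ by $\alpha=2s/(2s+1)$. Since $p>4$, we can choose $a$ with
$$2s+2-4/p<a<(2s+1)(2-4/p).$$
Then $b=a/2-1+2/p$ satisfies $s<b<a\alpha/2$.

For $k\ge1$ let $m_k=2^k$ and $n_k=\lceil m_k^a\rceil$. Let $h_k$ be $n_k^{-1/2}$ times the random function (6.13), taken with $L=1$ and $M=m_k$. As above, $\|h_k\|_p\ge2cm_k^{-b}$.

The mean of $h_k$ is $n_k^{-1/2}m_k^{-1}\sum_{l<m_k^2}e_l$. By the usual bound on the Dirichlet kernel, its $\mathbb L^p$ norm is at most $Cm_k^{-b}$. By Hoeffding's inequality,
$$\mathbb E\|h_k-\mathbb Eh_k\|_p\le C\sqrt{m_k/n_k}\le Cm_k^{-b}.$$
Fix $b'\in(s,b)$. It follows that $\sum_km_k^{b'}\|h_k\|_p<\infty$ almost surely.

Put $f=\sum_k\iota_kh_k$, where the $\iota_k$ are uniform on $\{0,1\}$ and all the variables are independent. Given $n$, truncate this sum at the last $k$ with $m_k\le n^{1/(2b'+1)}$. The truncated sum has at most $2m_k$ frequencies, all below $n^2\le N_n$. Therefore, almost surely,
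$$Q^{(n)}(f)=O\big(\sqrt{L_n}\;n^{-b'/(2b'+1)}\big)=o(n^{-\alpha/2}),$$
and $f\in\mathcal W_p^\alpha$.

Let $(\check f_n)$ be any sequence of estimators. Condition on all the terms of $f$ but the $k$-th, and subtract them from the data and from the estimator. Lemma 6.1 gives
$$\mathbb E\,\mathbb P_f\big(\|\check f_{n_k}-f\|_p\ge cm_k^{-b}\big)\ge e^{1-e}/8\qquad\text{for all }k.$$
But $n_k^{\alpha/2}m_k^{-b}\to\infty$. If the maxiset contained $\mathcal W_p^\alpha$, Markov's inequality would make the inner probability tend to $0$ for almost every $f$. This contradicts dominated convergence. $\square$

### Proof of Theorem 4.1

Let $f\in\mathcal A_q^s(R)$, and put $a_j=R2^{j/q}$ and $b_j=\sqrt{2^j/n}$. By Lemma 2.1(a), for every $m\ge1$,
$$\rho_j(f)\le\min\big\{a_j,\ a_jm^{-s}+b_j\sqrt{m+j}\big\}.$$
If $a_j\ge b_j$, take $m=(a_j/b_j)^{2/(2s+1)}$. Otherwise use the first bound. In both cases
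$$\rho_j(f)\le\min\big\{a_j,\ 2g_j+b_j\sqrt j\big\},\qquad g_j=a_j^{1-\alpha}b_j^\alpha=R^{1-\alpha}n^{-\alpha/2}2^{j/p^*}.$$
Since $\min(a_j,b_j\sqrt j)\le j^{\alpha/2}g_j$, we have $\rho_j(f)\le(2+j^{\alpha/2})g_j$. For $p<p^*$, this gives $\mathcal R_p(f)\le Cn^{-\alpha/2}$.

For $p\ge p^*$, choose $J$ with $2^{J(1/2-1/q)}\asymp\sqrt{n/\ln n}$. Since $2<p<q$,
$$\sum_{j\le J}2^{-j}(b_j\sqrt j)^p+\sum_{j>J}2^{-j}a_j^p\le C2^{-J(1-p/q)}\le C(\ln n/n)^{\beta p/2}.$$
It remains to bound $\sum_{j\le J}2^{-j}g_j^p$. If $p>p^*$, this sum is geometric. It obeys the same bound, because $1/p^*-1/p=(\alpha-\beta)(1/2-1/q)$. If $p=p^*$, it is at most $Cn^{-\alpha p/2}\ln n$. This dominates the previous display, since then $\beta=\alpha$ and $\alpha p/2\le1$. Theorem 3.1 concludes. $\square$

### Proof of Proposition 4.1

For $k\ge0$, take the space of step functions on the $2^k$ dyadic intervals, with weight $2^k+1$. Take also the span of $\mathbf 1_{[0,2^{-k}]}$, with weight $k+2$. This is a weighted family.

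The step functions of level $k$ with values $\pm a$, where $a=R(2^k+1)^{-s}$, belong to $\mathcal A_q^s(R)$. Choose the smallest $k$ with $a2^{-k/2}\le n^{-1/2}$. Under independent uniform signs, every guess of a given sign is wrong with probability bounded below. The Bayes $\mathbb L^1$ risk is therefore at least $ca\ge cn^{-\alpha/2}$, which gives the first bound.

The ball also contains $0$ and $h=R(k+2)^{-s}2^{k/q}\mathbf 1_{[0,2^{-k}]}$. Choose $k$ with $2^{k(1/2-1/q)}\asymp\sqrt n$. Then $n\|h\|_2^2\le C$ and $\|h\|_p\ge c(\ln n)^{-s}n^{-\beta/2}$. Lemma 6.1 gives the second bound. $\square$
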